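# THE NUMBER OF SCENARIOS NEEDED FOR ROBUST SELECTION OVER A KULLBACK–LEIBLER BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust ranking and selection replaces a continuum of plausible input models by $m$ scenarios. We study how large $m$ must be when the plausible models have independent inputs and form a Kullback–Leibler ball of radius $R\ge1$, the mean outputs are bounded, and the scenarios are chosen without reference to the designs. For a fixed number of designs and confidence level, $\exp(O(R^2/\varepsilon^2))$ random resampling scenarios, which may lie outside the ball, preserve the robust selection up to a loss $\varepsilon$. This bound does not depend on the number of input distributions, their dimensions or the run length. For nonatomic inputs, the unweighted ball, at least two draws per replication, small $\varepsilon$ and confidence at least 95%, every construction needs $\exp(\Omega(R^2/\varepsilon^2))$ scenarios. Scenarios taken inside the ball can be required in numbers exponential in the number of parameters. The main tool is a finite-sample large deviations theorem for bounded U-statistics, with an error that is uniform over all kernels and orders.

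## 1 INTRODUCTION

We consider the selection of the best of $k$ simulated designs when the input distributions are uncertain and each design is judged by its worst-case mean. Procedures for this robust ranking and selection (R&S) problem operate on a finite set of $m$ input scenarios shared by all designs. The input models that are compatible with the data, however, form a continuum. Our goal is to determine how many scenarios it takes to stand in for that continuum.

For a given finite set, much is known. Fan et al. (2020) give indifference-zone procedures. Gao et al. (2016, 2017) derive the budget allocation rule $OCBA_R$, which concentrates on $k+m-1$ of the $km$ design–scenario pairs. Wan et al. (2024) and Li et al. (2025) develop sequential procedures with this additive structure. Gao et al. (2016) justify the finite set by proposing to discretize the ranges of the input parameters. Such a grid grows exponentially with the number of parameters, and a nonparametric model has infinitely many. Resampling is a familiar alternative (Barton and Schruben 2001). The closest guarantee we know is due to Ghosh and Lam (2019), who sample $n$ support points and optimize over distributions on them. Their bounds cover the performance of one fixed model with bounded likelihood ratio up to $O_p(n^{-1/2})$. The constant depends on that model, and they advise against the method in high dimension.

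Two other lines of work bear on the question. The mean output under a resampling scenario is a U-statistic, so the worst of many scenarios is governed by its large deviations. Eichelsbacher and Löwe (1995) identify the rate function, but only in the limit for a fixed kernel. The bounds of Hoeffding (1963) hold for finite samples, but they treat the arguments of the kernel as one block and so miss the correct rate. Nonlinear large deviations theory (Chatterjee and Dembo 2016, Eldan 2018, Austin 2019) gives finite-sample bounds under conditions on the gradient of the function. The second line concerns sampling from dense optimization problems, where the optimal sample size $O(\varepsilon^{-2})$ for Max-Cut was obtained recently (Bender and Krauthgamer 2026, Bei and Wu 2026). That objective has pairwise interactions, whereas a simulation model may couple all of its input draws.

In this paper, we treat Kullback–Leibler (KL) balls of independent input models and designs with bounded mean outputs. No smoothness, monotonicity or convexity is assumed. We prove that a finite set of resampling scenarios suffices, with a size that does not depend on the size of the input model. For nonatomic inputs with at least two draws per replication, and in the parameter range of Theorem 1(b), we prove that the logarithm of this size is optimal up to a constant among all possible scenario sets. The finite formulation is therefore valid in any dimension, but parameter grids can be exponentially worse than resampling.

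Section 2 formulates the problem and states the main theorem. Section 3 analyzes the resampling scenarios, and Section 4 proves the lower bound. Section 5 makes the comparison with grids, and Section 6 concludes.

## 2 PROBLEM SETTING

There are $d$ input streams. Stream $g$ has a nominal distribution $P_g$ on a standard Borel space, and one replication uses $s_g\ge1$ draws from it. Given the vector $x$ of all draws, design $i$ has mean output $h_i(x)\in[-1,1]$, where $h_i$ is measurable. For $Q=(Q_1,\dots,Q_d)$, let $J_i(Q)$ be the mean of $h_i$ when all draws are independent and those of stream $g$ have law $Q_g$.

Fix weights $w_g\ge s_g$. The uncertainty set and the worst-case performance are
$$U(R)=\Big\{Q:\ \sum_g w_g\,\mathrm{KL}(Q_g\|P_g)\le R\Big\},\qquad V_i(R)=\sup_{Q\in U(R)}J_i(Q).$$
Any positive weights, such as data sizes, can be brought to this form by rescaling $R$. We call the ball *unweighted* if $w_g=s_g$ for all $g$. The sum is then the KL divergence between the input laws of a whole replication.

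A *scenario* is any probability law of $x$. A *discretization* of size $m$ is a random list of $m$ scenarios, whose distribution may depend on everything except $h_1,\dots,h_k$. Let $J_{i,j}$ be the mean of $h_i$ under scenario $j$. The discretization is *$(\varepsilon,\alpha)$-faithful* if, for all $h_1,\dots,h_k$, with probability at least $1-\alpha$,
$$V_t(R)\le\min_i V_i(R)+\varepsilon\quad\text{for every } t\in\arg\min_i\max_j J_{i,j}.$$
Let $m^*$ be the smallest size of such a discretization.

An *urn scenario* with integer parameter $N\ge4$ is constructed as follows. For each $g$, fill an urn with $n_g=\lceil Nw_g\rceil$ balls that carry independent values from $P_g$. A replication under this scenario takes its $s_g$ draws from urn $g$ without replacement, independently across urns. The balls are returned after the replication. When every $s_g=1$, this is an ordinary bootstrap scenario.

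Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Theorem 1** Let $k\ge2$, $\varepsilon,\alpha\in(0,1)$ and $L=4+\ln(k/\alpha)$.

(a) Let $R>0$, $N\ge C(R+L)/\varepsilon^2$ and $m=\lceil e^{NR}\rceil$. With probability at least $1-\alpha$, $m$ independent urn scenarios satisfy
$$\Big|\max_{j\le m}J_{i,j}-V_i(R)\Big|\le\varepsilon/2\quad\text{for all } i.$$
In particular, they are $(\varepsilon,\alpha)$-faithful.

(b) Suppose that the $P_g$ are nonatomic, the ball is unweighted, $\sum_g s_g\ge2$, $R\ge1$, $\varepsilon\le c$ and $\alpha\le1/20$. Then every $(\varepsilon,\alpha)$-faithful discretization has $\ln m\ge cR^2/\varepsilon^2$.

Under the conditions of (b), and for fixed $k$ and $\alpha$, we thus have
$$\ln m^*=\Theta(R^2/\varepsilon^2),$$
uniformly over input models. Part (a) also connects existing procedures to the continuous problem. If the best design over $U(R)$ leads by more than $\varepsilon$, then with probability at least $1-\alpha$ it is the unique best design of the finite problem that $OCBA_R$ addresses.

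## 3 ORDER-OPTIMAL DISCRETIZATION

We fix one design and drop its index. Averaging $h$ over permutations of the draws within each stream changes neither $J(Q)$ nor the mean under an urn scenario. We therefore assume that $h$ has this symmetry.

Let $X=(X_b)$ be the values of all the balls and $\mathbb P$ their joint law. Write $P_b=P_g$ for a ball $b$ of urn $g$. Let $I$ be the union of independent uniform $s_g$-subsets of the urns. The mean under the urn scenario is the U-statistic
$$S(X)=E_I\,h(X_I).$$
Since $n_g\ge Ns_g$, the inequality of Hoeffding (1963, Section 5) gives, when the urns are filled from any $Q$,
$$\Pr\{S\le J(Q)-u\}\le e^{-Nu^2/2},\qquad u\ge0. \tag{1}$$

**Theorem 2** Let $N\ge4$, $R\ge4/N$ and $\delta=\sqrt{(1+R)/N}$. For every input model and every measurable $h$ with $|h|\le1$,
$$\mathbb P\{S\ge V(R)+C\delta\}\ \le\ e^{-NR}\ \le\ \mathbb P\{S\ge V(R)-C\delta\}.$$

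According to Theorem 2, the upper $e^{-NR}$-quantile of $S$ equals the worst case over $U(R)$ up to $C\delta$. In the special case of a single draw, $S$ is a sample mean and the result is a form of Cramér's theorem. In general, $J(Q)$ is a nonconcave polynomial of arbitrary degree in $Q$.

We prove two continuity lemmas, then the key comparison, and then Theorems 2 and 1(a).

### 3.1 Continuity of the Worst Case

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

**Lemma 1** Let $Q_l,Q_l'$ be finitely many pairs of probability measures with $Q'_l-Q_l=a_lQ_l+\beta_l$, where $a_l$ is a function and $\beta_l$ is a signed measure. Then
$$\Big\|\bigotimes_l Q'_l-\bigotimes_l Q_l\Big\|\le3\Big(\sum_l\int a_l^2\,dQ_l\Big)^{1/2}+4\sum_l\|\beta_l\|.$$

*Proof.* We may assume $\sum_l\|\beta_l\|\le1/2$. The measure $(1+a_l)_+Q_l$ is within $\|\beta_l\|$ of $Q_l'$, so its mass is within $\|\beta_l\|$ of 1. Its normalization $Q''_l$ therefore satisfies
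$$\|Q''_l-Q'_l\|\le2\|\beta_l\|,\qquad \mathrm{KL}(Q''_l\|Q_l)\le\chi^2(Q''_l\|Q_l)\le4\int a_l^2\,dQ_l.$$
Compare $\bigotimes Q''_l$ with $\bigotimes Q'_l$ by the triangle inequality, and with $\bigotimes Q_l$ by Pinsker's inequality. ∎

For $0<\theta\le1/2$ and a law $\mu$ with density $f$ relative to its nominal law $P_g$, define the Rényi divergence
$$H_\theta(\mu)=-\frac1\theta\ln\int f^{1-\theta}dP_g .$$
It is convex in $\mu$ because the integral is concave.

**Lemma 2**

(a) If $0\le R'<R$, then $V(R)-V(R')\le C(R-R')(1+R^{-1/2})$.

(b) If $Q_g\ll P_g$ for all $g$ and $\sum_g w_gH_\theta(Q_g)\le R$, then $J(Q)\le V(R)+C\theta(R+\sqrt R)$.

*Proof.* Define $\psi_\theta(f)=(f-f^{1-\theta})/\theta-f+1$ and $\psi_0(f)=f\ln f-f+1$. For $0\le\theta\le1/2$, we have $\psi_\theta(1)=\psi_\theta'(1)=0$ and $\psi_\theta''(f)=(1-\theta)f^{-1-\theta}$. Hence
$$(f-1)^2\le C\psi_\theta(f)\ \text{ for } f\in[1/2,2],\qquad |f-1|\le C\psi_\theta(f)\ \text{ for } f\notin[1/2,2]. \tag{2}$$
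Below, $f=dQ_g/dP_g$. We apply Lemma 1 with one factor per draw and use $s_g\le w_g$.

(a) Let $Q\in U(R)$ and $\tau=1-R'/R$. By convexity, the laws $Q'_g=(1-\tau)Q_g+\tau P_g$ define a member of $U(R')$. We have $Q_g'-Q_g=\tau(1-f)P_g$. Write the part of this measure on $\{1/2\le f\le2\}$ as $aQ_g$, and the rest as $\beta$. By (2),
$$\int a^2dQ_g\le C\tau^2\,\mathrm{KL}(Q_g\|P_g),\qquad \|\beta\|\le C\tau\,\mathrm{KL}(Q_g\|P_g).$$
Lemma 1 gives $J(Q)-J(Q')\le C\tau(\sqrt R+R)$, as required.

(b) Put $z=\int f^{1-\theta}dP_g$, $H=H_\theta(Q_g)$ and $Q'_g=f^{1-\theta}P_g/z$. Direct computation gives
$$\theta\,\mathrm{KL}(Q'_g\|P_g)+(1-\theta)\,\mathrm{KL}(Q_g'\|Q_g)=-\ln z=\theta H,$$
so $Q'\in U(R)$. Moreover, $\int\psi_\theta(f)\,dP_g=(1-z)/\theta\le H$, and
$$Q'_g-Q_g=(f^{1-\theta}-f)P_g+(1-z)Q'_g.$$
Take $a=(f^{-\theta}-1)\mathbf 1\{1/2\le f\le2\}$ and let $\beta$ be the remainder. Since $|a|\le C\theta|f-1|$ and $|f^{1-\theta}-f|=\theta|\psi_\theta(f)+f-1|$, (2) yields $\int a^2dQ_g\le C\theta^2H$ and $\|\beta\|\le C\theta H$. Lemma 1 completes the proof. ∎

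### 3.2 Comparison of an Atypical Urn with an Independent Input Model

Call the first $2s_g$ balls of urn $g$ *early* and the others *late*. Order all the balls so that every early ball precedes every late ball.

Let $\nu$ be a law of $X$ with $\mathrm{KL}(\nu\|\mathbb P)\le NR$. Let $\nu_b$ be the conditional law of $X_b$ under $\nu$ given the preceding balls, and put $K_b=\mathrm{KL}(\nu_b\|P_b)$. By the chain rule,
$$E_\nu\sum_bK_b\le NR. \tag{3}$$
Let $\bar Q_g$ be the average of $\nu_b$ over the balls of urn $g$. Thus $\bar Q$ is an input model that depends on $X$.

**Lemma 3** If $N\ge\max(4,1+R)$, then $E_\nu|S(X)-J(\bar Q)|\le C\delta$.

The laws $\nu_b$ are the controls of Dupuis and Ellis (1997). The proof below uses a decoupled tangent sequence (de la Peña and Giné 1999) and the PAC-Bayes argument for martingales (Seldin et al. 2012). Replacing one variable at a time is also the basis of the Max-Cut analysis of Mathieu and Schudy (2008). Here the number of replacements is unlimited, and we control their total variance by reading one bounded process both forward and backward, in the spirit of Lyons and Zheng (1988).

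*Proof.* Given $X$, draw $Y_b\sim\nu_b$ independently, and draw $I$ independently of $X$ and $Y$. Write $E_X$ for expectation conditional on $X$. Let $W$ agree with $X$ on the early balls and with $Y$ on the late balls. We bound the three differences
$$S(X)-E_XS(W),\qquad E_XS(W)-E_XS(Y),\qquad E_XS(Y)-J(\bar Q).$$

Steps 1–3 treat the first two together. Each replaces $X$ by $Y$ on a set $\mathcal A$ of balls. Each also uses a set $\mathcal D$ that is disjoint from $\mathcal A$ and has $2s_g$ balls in urn $g$.

- *Case 1.* $\mathcal A$ is the set of late balls and $\mathcal D$ is the set of early balls. Balls outside $\mathcal A$ carry their $X$ values.
- *Case 2.* $\mathcal A$ is the set of early balls. In each urn, $\mathcal D$ consists of the $2s_g$ late balls with the smallest $E_\nu K_b$. Balls outside $\mathcal A$ carry their $Y$ values. By (3),
$$E_\nu\sum_{b\in\mathcal D}K_b\le\frac{2}{N-2}\,NR\le4R. \tag{4}$$

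Denote the difference under consideration by $\Delta$.

*Step 1: two telescoping sums.* Number the balls of $\mathcal A$ as $1,\dots,q$ in their order. For $0\le b\le q$, let $Z^b$ be the array in which balls $1,\dots,b$ carry their $X$ values, balls $b+1,\dots,q$ carry their $Y$ values, and the other balls are as specified above.

Let the record $O_b$ list the members of $I$ outside $\mathcal D\cup\{1,\dots,b\}$ together with their $Y$ values. In Case 2, it also contains the $Y$ values of all balls in $\mathcal D$. Put
$$F_b=E[h(Z^b_I)\mid X,O_b].$$
Then $|F_b|\le1$ and $\Delta=E_X(F_q-F_0)$.

Fix $b\ge1$. Given $(X,O_b)$, the unlisted part of $I$ in each urn is a uniform subset of known size at most $s_g$, chosen from at least $2s_g$ balls. Therefore
$$\pi_b:=\Pr\{b\in I\mid X,O_b\}\le1/2 .$$
Let $\varphi_b(x)$ be the mean of $h(Z^b_I)$ given $(X,O_b)$ and $b\in I$, with the value of ball $b$ set to $x$. If $\pi_b=0$, put $\varphi_b=0$. Let $\varphi^0_b$ be the mean given $(X,O_b)$ and $b\notin I$. The objects $\pi_b,\varphi_b,\varphi_b^0$ depend only on $O_b$ and on the $X$ values of balls preceding $b$. We have
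$$F_b=\pi_b\varphi_b(X_b)+(1-\pi_b)\varphi_b^0,\qquad F_{b-1}=\mathbf 1\{b\in I\}\varphi_b(Y_b)+\mathbf 1\{b\notin I\}\varphi_b^0 .$$
Define
$$\mu_b=\pi_b\int\varphi_b\,d\nu_b+(1-\pi_b)\varphi^0_b,\qquad \xi_b=\varphi_b(X_b)-\int\varphi_b\,d\nu_b,\qquad v_b=\mathrm{Var}_{\nu_b}(\varphi_b).$$
Then
$$F_b=\mu_b+\pi_b\xi_b,\qquad E[F_{b-1}\mid X,O_b]=\mu_b,\qquad E[F_{b-1}^2\mid X,O_b]\ge\mu_b^2+\pi_bv_b.$$
Put $\zeta_b=2\mu_b\xi_b+(\xi_b^2-v_b)/2$. Since $\pi_b^2\le\pi_b/2$,
$$E_X(F_b^2-F_{b-1}^2)\le E_X[\pi_b(\zeta_b-v_b/2)].$$
Let $\Gamma=\sum_bE_X[\pi_bv_b]$. Summing the increments of $F_b$ and of $F_b^2$ gives
$$\Delta=\sum_bE_X[\pi_b\xi_b],\qquad \Gamma\le2+2\sum_bE_X[\pi_b\zeta_b]. \tag{5}$$

*Step 2: a common source for all the records.* The sums in (5) are not martingales, because the law of $O_b$ given $X$ depends on later balls. We now show that this dependence has small relative entropy.

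Mark one uniformly chosen member of $I$ in each urn. Set $I^b=I$ if $b\in I$. Otherwise, obtain $I^b$ by replacing the marked member in the urn of $b$ by $b$. By symmetry, $I^b$ has the law of $I$ given $b\in I$. Let a star indicate that a quantity is evaluated at the record formed from $I^b$ in place of $I$. For any bounded function $\eta_b$ of $(X,O_b)$,
$$E_X[\pi_b\eta_b]=E_X[\mathbf 1\{b\in I\}\eta_b]=p_bE_X[\eta_b^*],\qquad p_b:=\Pr\{b\in I\}\le1/N. \tag{6}$$

Let $\omega$ consist of $I$, the marks and the $Y$ values on $I$. In Case 2, include also the $Y$ values on $\mathcal D$. Since $I^b\setminus\{b\}\subseteq I$, every starred record is a function of $\omega$.

Let $\Pi_X$ be the law of $\omega$ given $X$. Let $\Pi$ be the corresponding law when each $Y_b$ is drawn from $P_b$, so that $\Pi$ does not depend on $X$. The divergence $\kappa=\mathrm{KL}(\Pi_X\|\Pi)$ is at most $1/N$ times the sum of $K_b$ over all balls, plus $\sum_{b\in\mathcal D}K_b$ in Case 2. By (3) and (4),
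$$E_\nu\kappa\le5R.$$

*Step 3: a martingale bound.* Let $(\eta_b)$ be one of the sequences $(\xi_b)$, $(-\xi_b)$ or $(\zeta_b)$. For fixed $\omega$, the $\eta_b^*$ are martingale differences under $\nu$. They satisfy $|\eta_b^*|\le6$, and their conditional variances are at most the predictable quantities $9v_b^*$.

Let $0<\lambda\le N/6$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, together with $p_b\le1/N$, shows that
$$\Xi_\eta=\int\exp\Big(\lambda\sum_bp_b\eta_b^*-\frac{9\lambda^2}{N}\sum_bp_bv_b^*\Big)\,d\Pi(\omega)$$
has $E_\nu\Xi_\eta\le1$. The entropy inequality $\int G\,d\Pi_X\le\kappa+\ln\int e^G d\Pi$ and (6) now give
$$\sum_bE_X[\pi_b\eta_b]\le\frac{9\lambda}{N}\Gamma+\frac{\kappa+\ln\Xi_\eta}{\lambda}. \tag{7}$$

First take $\eta=\zeta$ and $\lambda=N/36$. By (5), $\Gamma\le2+\Gamma/2+72(\kappa+\ln\Xi_\zeta)/N$. Since $E_\nu\ln\Xi_\zeta\le0$, it follows that
$$E_\nu\Gamma\le4+720R/N\le724.$$
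Next take $\eta=\pm\xi$ and $\lambda=\sqrt{N(1+R)}/6$. Bounding both logarithms in (7) by $\ln(\Xi_\xi+\Xi_{-\xi})$ gives
$$E_\nu|\Delta|\le\frac{9\lambda}{N}E_\nu\Gamma+\frac{5R+\ln2}{\lambda}\le C\delta .$$

*Step 4: the third difference.* Fix $X$ and an urn $g$, and write $n=n_g$ and $s=s_g$. Draw $s$ balls in sequence without replacement, and let $\Lambda_g$ be the law of their $Y$ values. Let $\bar Q_{g,l}$ be the average of $\nu_b$ over the $n-l+1$ balls that remain before draw $l$. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\Lambda_g\|\bar Q_g^{\otimes s})\le\sum_{l=1}^sE\,\chi^2(\bar Q_{g,l}\|\bar Q_g)=\sum_{l=1}^s\frac{l-1}{(n-l+1)(n-1)}\cdot\frac1n\sum_b\chi^2(\nu_b\|\bar Q_g).$$
Here $b$ ranges over the urn, and the equality is the variance formula for sampling from a finite population.

We have $d\nu_b/d\bar Q_g\le n$, and $\psi_0''\ge1/n$ on $(0,n]$. Hence $\chi^2(\nu_b\|\bar Q_g)\le2n\,\mathrm{KL}(\nu_b\|\bar Q_g)$. Also $\sum_b\mathrm{KL}(\nu_b\|\bar Q_g)\le\sum_bK_b$, because $\bar Q_g$ is the average of the $\nu_b$. Therefore
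$$\mathrm{KL}(\Lambda_g\|\bar Q_g^{\otimes s})\le\frac{s(s-1)}{(n-s)(n-1)}\sum_bK_b\le\frac{1}{N(N-1)}\sum_bK_b .$$
Summing over the urns and using Pinsker's inequality and (3), we obtain
$$E_\nu|E_XS(Y)-J(\bar Q)|\le\sqrt{2R/(N-1)}\le C\delta.\qquad ∎$$

### 3.3 Proof of Theorem 2

We may assume $1+R\le N$. Otherwise $\delta>1$, and the claim holds with $C=3$.

*First inequality.* Suppose that the event $\mathcal E=\{S\ge v\}$ has $\mathbb P(\mathcal E)\ge e^{-NR}$. It suffices to show that $v\le V(R)+C\delta$.

Take $\nu=\mathbb P(\cdot\mid\mathcal E)$, so that $\mathrm{KL}(\nu\|\mathbb P)\le NR$. By Lemma 3 and Markov's inequality, $v\le J(\bar Q)+C\delta$ with $\nu$-probability at least $3/4$.

Inequality (3) bounds the divergence of $\bar Q$ only on average, and we need a bound on the same outcome. Let $f_b=d\nu_b/dP_b$ and $\theta=(NR)^{-1/2}\le1/2$. Almost surely under $\nu$,
$$\prod_bf_b(X_b)=1/\mathbb P(\mathcal E)\le e^{NR}.$$
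Each factor of $\prod_b f_b(X_b)^{-\theta}e^{\theta H_\theta(\nu_b)}$ has conditional mean 1 given the preceding balls. By Markov's inequality, with $\nu$-probability at least $1-e^{-2}$,
$$\sum_bH_\theta(\nu_b)\le NR+2/\theta .$$
On this event, convexity of $H_\theta$ and $n_g\ge Nw_g$ give
$$\sum_gw_gH_\theta(\bar Q_g)\le R_1:=R+2\sqrt{R/N}\le2R.$$
Some outcome lies in both events. For that outcome, Lemma 2(b) and then Lemma 2(a) yield
$$v\le V(R_1)+C\theta(R_1+\sqrt{R_1})+C\delta\le V(R)+C\delta .$$

*Second inequality.* Put $\rho=(2R+4+15\sqrt{NR})/N$, so that $\rho\le C\sqrt{R/N}$. By Lemma 2(a), there is $Q\in U((R-\rho)_+)$ with $J(Q)\ge V(R)-C\delta$. Let $\mathbb Q$ be the law of $X$ when the urns are filled from $Q$. By (1),
$$\mathbb Q\{S\ge J(Q)-4/\sqrt N\}\ge0.99.$$
If $R\le\rho$, then $\mathbb Q=\mathbb P$, and we are done because $NR\ge4$.

Suppose that $R>\rho$. For a ball $b$ of urn $g$, let $\ell_b=\ln(dQ_g/dP_g)(X_b)$, with positive and negative parts $\ell_b^\pm$. Since $n_g\le(N+1)w_g$,
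$$E_{\mathbb Q}\sum_b\ell_b\le N(R-\rho)+R\le NR.$$

We use Theorem 1 of Feige (2006): a sum of independent nonnegative variables, each with mean at most $a$, is less than its mean plus $a$ with probability at least $1/13$. Here $E_{\mathbb Q}\ell_b^+\le \mathrm{KL}(Q_g\|P_g)+1/e\le1+R$, so this applies to $\sum_b\ell_b^+$ with $a=1+R$.

For the negative parts, $f\ln^2f\le2\psi_0(f)$ on $[0,1]$, so $\mathrm{Var}_{\mathbb Q}(\sum_b\ell_b^-)\le2NR$. By Chebyshev's inequality, $\sum_b\ell_b^-$ is within $15\sqrt{NR}$ of its mean with probability at least $0.99$.

Consequently, with $\mathbb Q$-probability at least $1/13-0.02>e^{-3}$, we have both $S\ge J(Q)-4/\sqrt N$ and
$$\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_b\ell_b\le N(R-\rho)+2R+1+15\sqrt{NR}=NR-3.$$
This event has $\mathbb P$-probability at least $e^{-NR}$. ∎

### 3.4 Proof of Theorem 1(a)

Fix a design and put $\rho=L/N\le1$ and $\delta'=\sqrt{(R+L)/N}$. By Lemma 2(a), two radii that differ by $\rho$ give values of $V$ that differ by at most $C\sqrt\rho$.

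Theorem 2 at radius $R+\rho$ and a union bound give
$$\Pr\Big\{\max_jJ_{i,j}>V_i(R)+C\delta'\Big\}\le me^{-NR-L}\le2e^{-L}.$$
If $R-\rho\ge4/N$, Theorem 2 at radius $R-\rho$ gives
$$\Pr\Big\{\max_jJ_{i,j}<V_i(R)-C\delta'\Big\}\le(1-e^{-NR+L})^m\le\exp(-e^L)\le e^{-L}.$$
Otherwise $R<2L/N$. Pinsker's inequality then gives $V_i(R)\le J_i(P)+2\sqrt\rho$, and the same probability bound follows by applying (1) to the first scenario.

Finally, $3ke^{-L}\le\alpha$, and $C\delta'\le\varepsilon/2$ for the stated $N$. ∎

## 4 LOWER BOUND FOR ARBITRARY SCENARIOS

In this section, we prove Theorem 1(b). A faithful discretization must not overstate the worst case of a design that is pure noise, and it must detect a design with a hidden product structure. We show that a short list of scenarios cannot do both.

We use four known results. In them, $T$ is a finite subset of a Euclidean space, $\sigma$ is a vector of independent uniform signs, $b(T)=E\max_{t\in T}\langle t,\sigma\rangle$, and $\mathsf g(T)$ is the same expectation with a standard normal vector. For $r=1,2$, let
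$$\gamma_r(T)=\inf\ \max_{t\in T}\sum_{n\ge0}2^{n/r}\,\mathrm{dist}(t,T_n),$$
where the infimum is over subsets $T_n\subseteq T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$.

- **(F1)** $Z=\max_{t\in T}|\langle t,\sigma\rangle|$ satisfies $EZ^2\le2(EZ)^2$ (Latała and Oleszkiewicz 1994).
- **(F2)** $T\subseteq T'+T''$ for some sets with $\sup_{t\in T'}\|t\|_1\le Cb(T)$ and $\mathsf g(T'')\le Cb(T)$ (Bednorz and Latała 2014).
- **(F3)** $\gamma_2(T)\le C\mathsf g(T)$ (the majorizing measure theorem; Talagrand 2005).
- **(F4)** If a centered process satisfies $\|Z_t-Z_{t'}\|_{L^q}\le aq\|t-t'\|_2$ for all $q\ge2$, then $E\max_{t\in T}Z_t\le Ca\gamma_1(T)$ (generic chaining; Talagrand 2005).

*Proof of Theorem 1(b).* By repeating a design, it suffices to treat $k=2$.

*Step 1: designs indexed by matrices.* Choose distinct streams $g,g'$ if $d\ge2$, and otherwise take $g=g'=1$. Choose sets $B$ and $B'$ in their input spaces with nominal masses $1/(2s_g)$ and $1/(2s_{g'})$, disjoint if $g=g'$. Split each set into $M$ cells of equal mass. We will let $M\to\infty$ with everything else fixed.

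Say that an input *hits* $(a,a')$ if exactly one draw of stream $g$ lies in $B$, exactly one draw of stream $g'$ lies in $B'$, and these two draws lie in cells $a$ and $a'$. Consider any $Q$ that preserves the masses of $B$ and $B'$. Under $Q$, some pair is hit with probability at least $(1/4)^2$ if $g\ne g'$, and with probability $\frac14(1-1/s_g)^{s_g-1}\ge1/(4e)$ if $g=g'$. Both are at least $1/16$.

For $A\in[-1,1]^{M\times M}$, let $h_A=A_{aa'}$ on inputs that hit $(a,a')$, and $h_A=0$ elsewhere. Let $V_A$ be its worst case over $U(R)$. If $t_j$ is the matrix of hitting probabilities under scenario $j$, then the mean of $h_A$ under that scenario is $\langle t_j,A\rangle$.

*Step 2: a noise design.* Let $\sigma$ be a matrix of independent uniform signs. For $Q\in U(R)$, the mean of $h_\sigma$ is $y^{\top}\sigma y'$ times a factor in $[0,s_gs_{g'}]$, where $y$ and $y'$ list the $Q$-masses of the cells.

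The cells with $y_a>M^{-3/4}$ have total nominal mass at most $M^{-1/4}$. The data-processing inequality bounds their total $Q$-mass by $4(R+1)/\ln M$. The remaining entries of $y$ have squared norm at most $M^{-3/4}$. The same statements hold for $y'$. Hence
$$V_\sigma\le s_gs_{g'}\Big(\frac{8(R+1)}{\ln M}+M^{-3/4}\|\sigma\|_{\rm op}\Big).$$
Since $\|\sigma\|_{\rm op}\le C\sqrt M$ with probability tending to one, $V_\sigma<\varepsilon$ with probability tending to one. Compare $h_\sigma$ with the constant design $2\varepsilon$. Faithfulness implies that, with probability at least $0.95-o(1)$,
$$\max_j\langle t_j,\sigma\rangle<2\varepsilon. \tag{8}$$

*Step 3: a structured design.* Let $p=e^{-R/2}$. Let $u,u'\in\mathbb R^M$ have independent entries, equal to $1-p$ with probability $p$ and to $-p$ otherwise. With probability tending to one, each vector has at least $e^{-R}M$ positive entries.

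On that event, let $Q$ move the mass of $B$ evenly onto the cells with $u_a>0$, and the mass of $B'$ evenly onto the cells with $u'_{a'}>0$. Each move contributes at most $R/2$ to the divergence, so $Q\in U(R)$. Thus
$$V_{uu'^{\top}}\ge(1-p)^2/16>1/110.$$
Take $\varepsilon\le1/220$ and compare this design with the constant design $1/220$. Faithfulness implies that, with probability at least $0.95-o(1)$,
$$\max_j\,u^{\top}t_ju'>1/220. \tag{9}$$

*Step 4: the two requirements conflict.* For large $M$, Fubini's theorem provides fixed matrices $t_1,\dots,t_m$ for which (8) and (9) each fail with probability at most $0.11$. Put $T=\{0,\pm t_1,\dots,\pm t_m\}$ and $Z=\max_j|\langle t_j,\sigma\rangle|$.

By the symmetry of $\sigma$, $\Pr\{Z\ge2\varepsilon\}\le0.22$. By (F1) and the Paley–Zygmund inequality, $\Pr\{Z\ge EZ/4\}\ge9/32>0.22$. Together with (9), this gives
$$b(T)=EZ\le8\varepsilon,\qquad E\max_{t\in T}u^{\top}tu'\ge1/250. \tag{10}$$

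Apply (F2) and keep one decomposition for each element of $T$, so that $|T''|\le2m+1$. The elements of $T'$ contribute at most $C\varepsilon$ to the second expectation in (10), because the entries of $u$ and $u'$ lie in $[-1,1]$. By (F3), $\gamma_2(T'')\le C\varepsilon$. In the definition of $\gamma_r$ we may take $T_n=T''$ as soon as $2^{2^n}\ge2m+1$. Therefore
$$\gamma_1(T'')\le C\sqrt{\ln(2m+1)}\;\gamma_2(T'')\le C\varepsilon\sqrt{\ln(2m+1)} .$$

For $q\ge2$, the entries of $u$ and $u'$ are centered and have $L^q$ norm at most $(2p)^{1/q}\le2\sqrt{q/R}$. They are thus sub-Gaussian at scale $R^{-1/2}$, and $\|\langle y,u\rangle\|_{L^q}\le C\sqrt{q/R}\,\|y\|_2$ for every vector $y$. Applying this first to $u$ and then, through Minkowski's inequality, to $u'$, we get
$$\|u^{\top}tu'\|_{L^q}\le C\sqrt{q/R}\,\Big(\sum_a\|(tu')_a\|_{L^q}^2\Big)^{1/2}\le\frac{Cq}{R}\|t\|_2,$$
where $\|t\|_2$ is the Frobenius norm. By (F4) and (10),
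$$\frac1{250}\le C\varepsilon+\frac{C\varepsilon}{R}\sqrt{\ln(2m+1)} .$$
For $\varepsilon\le c$, this implies $\ln m\ge cR^2/\varepsilon^2$. ∎

## 5 COMPARISON WITH PARAMETER GRIDS

We now compare urn scenarios with discretizations of the uncertainty set itself. Let the $d$ inputs be nominally uniform on $\{-1,1\}$, with $s_g=w_g=1$. An input model is then a vector of means $\vartheta\in[-1,1]^d$, and its divergence lies between $\|\vartheta\|_2^2/2$ and $\|\vartheta\|_2^2$.

**Theorem 3** In this model, let $k\ge2$, $R\ge1$, $\varepsilon\le1/6$ and $\alpha\le1/20$. Every $(\varepsilon,\alpha)$-faithful discretization whose scenarios belong to $U(R)$ has
$$m\ge\tfrac13\exp\big(d/(360R)\big).$$

*Proof.* Let $\tau=d^{-1/2}$, let $\sigma$ be uniform on $\{-1,1\}^d$, and put $h(x)=\sin(\tau\langle\sigma,x\rangle)$. Then
$$J(\vartheta)=\mathrm{Im}\prod_g(\cos\tau+\mathrm i\,\sigma_g\vartheta_g\sin\tau)=r\sin\Phi,\qquad \Phi=\sum_g\sigma_g\arctan(\vartheta_g\tan\tau),$$
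where $1/2\le\cos^d\tau\le r\le1$. The point $\vartheta=\tau\sigma$ belongs to $U(R)$ and has $\Phi\in[\pi/4,\tan1]$. Hence $V(R)>1/3$.

Compare $h$ with the constant design $1/6$. Faithfulness requires that, with probability at least $0.95$, some scenario has $J>1/6$ and hence $|\Phi|>1/6$. For fixed $\vartheta\in U(R)$, $\Phi$ is a sum of random signs whose squared coefficients total at most $2R\tan^2\tau\le5R/d$. Hoeffding's inequality and a union bound give $0.95\le2m\exp(-d/(360R))$. ∎

In this example, an urn scenario is a member of the same parametric family, with each $\vartheta_g$ equal to an average of $N$ random signs. It has $E\|\vartheta\|_2^2=d/N$, whereas $\|\vartheta\|_2^2\le2R$ on $U(R)$. For large $d$, the urn scenarios therefore lie far outside the uncertainty set. A number of them that does not grow with $d$ achieves what requires exponentially many scenarios inside the set.

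## 6 CONCLUSIONS

Robust R&S procedures assume that finitely many scenarios can represent the input uncertainty. For KL balls of independent input models and bounded mean outputs, we have shown that this holds, with high probability, for a number of random scenarios that is independent of the size of the input model. Under the conditions of Theorem 1(b), and for fixed $k$ and $\alpha$, the required number is $\exp(\Theta(R^2/\varepsilon^2))$, and resampling attains it.

This number is large for small $\varepsilon$, and the lower bound shows that no scenario set chosen in advance avoids it. The lower bound counts scenarios, not simulation replications. It leaves room for procedures that exploit structure in the designs or that build scenarios from simulation output.
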